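# Degree saturation and a phase transition in recursive local polynomial fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the recursive local polynomial estimator does when its degree $p$ is too high for its bandwidths $h_t=ct^{-\nu}$, $0<\nu<1$. We assume a regular compactly supported kernel, a strongly mixing design with regular densities, short-memory linear errors independent of the design, and a regression function smooth enough for the bias to be negligible. Let $q$ be the largest integer smaller than $1/(2\nu)$. For $q\le p=o(nh_n)$, the regression estimate of degree $p$ is asymptotically equivalent to that of degree $q$ if and only if $p=o(n^{\nu(1-\nu)})$. At the critical order a new family of normal limits appears, whose equivalent kernels are entire functions of exponential type. Above it the asymptotic variance is a multiple of $p^{1/(1-\nu)}/n$, with an explicit constant that does not depend on the kernel.

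*Key words and phrases:* Recursive estimation, local polynomial fitting, growing degree, constrained equilibrium measure, strongly mixing processes.

## 1. Introduction

A local polynomial smoother is governed by a bandwidth and a degree. For the nonrecursive smoother the cost of a high degree is well understood: the variance keeps rising as the degree rises (Ruppert and Wand (1994), Fan and Gijbels (1996)).

Let $(X_t,Y_t)$, $t=1,\dots,n$, have regression function $m$. Vilar-Fernández and Vilar-Fernández (1998), cited below as VV, made the smoother recursive by giving each observation its own bandwidth. Their estimator $(\hat\beta_0^{(n,p)},\dots,\hat\beta_p^{(n,p)})$ minimizes

$$\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^p\beta_j(X_t-x)^j\Big)^2K_t(X_t-x),\qquad K_t(z)=h_t^{-1}K(z/h_t),\tag{1.1}$$

and $\hat m_{n,p}=\hat\beta_0^{(n,p)}$ estimates $m(x)$. They proved asymptotic normality when $\theta_j=\lim n^{-1}\sum_{t\le n}(h_t/h_n)^j$ is finite for $j\le4p$. For $h_t=ct^{-\nu}$ this means $4p\nu<1$. Some restriction is inherent in their formulas, which contain $\theta_{2p}$ and lose their meaning as soon as $2p\nu\ge1$. The algorithm, however, can be run with any degree. What does it then compute?

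We answer this question under assumptions (A.1)–(A.4) of Section 3. These require, in particular, a compactly supported kernel, errors independent of the design, and enough smoothness to remove the bias. Let $q$ be the largest integer smaller than $1/(2\nu)$. For $q\le p=o(nh_n)$ there are three regimes.

* If $p=o(n^{\nu(1-\nu)})$, then $\hat m_{n,p}$ is asymptotically the estimator of degree $q$.
* If $p/n^{\nu(1-\nu)}$ has a positive finite limit, the equivalent kernel is the reproducing kernel of a weighted space of entire functions.
* If $p/n^{\nu(1-\nu)}\to\infty$, the equivalent kernel is the sinc kernel, on a scale of order $p^{-1/(1-\nu)}$.

The asymptotic variance is thus of order $(h_n^{-1}+p^{1/(1-\nu)})/n$, so the costs of bandwidth and degree add. For $\nu=1/5$, every degree from $2$ up to $o(n^{4/25})$ gives the local quadratic estimate to first order.

The exponent can be explained informally. Only early observations receive weight far from $x$, and about $r^{1-1/\nu}$ of them lie beyond distance $r$. A polynomial of degree $p$ can vanish at all of these when $r\asymp p^{-\nu/(1-\nu)}$. Its remaining zeros then have spacing $r/p\asymp p^{-1/(1-\nu)}$, and the transition occurs when this spacing reaches $h_n$.

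Later work on recursive fitting includes minimax rates for $\nu=1/(2p+3)$ (Gu and Lafferty (2012)), efficiency comparisons for constant and linear fits (Kong and Xia (2019)), and schemes that store several bandwidths (Yang and Yao (2021)). We know of no limit theorem for (1.1) with $p>q$, even for fixed $p$. The usual theory of least squares with many regressors (Cohen *et al.* (2013), Belloni *et al.* (2015)) rests on concentration of the Gram matrix, which is not available here.

Our tools come from the theory of orthogonal polynomials. Constrained equilibrium measures were introduced by Rakhmanov (1996) and developed by Dragnev and Saff (1997). Zero distributions that are mixtures of arcsine laws appear in Kuijlaars and Van Assche (1999). Sine kernel limits for regularly spaced nodes are due to Baik *et al.* (2007). The identification of limit kernels through spaces of entire functions follows Lubinsky (2009); see Eichinger *et al.* (2024) for the general theory with a fixed measure. Here the measure is random, varies with $n$, and has nodes accumulating at the point of interest, so we give direct proofs.

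Section 2 defines the limit kernels. Section 3 states the assumptions and results, Section 4 gives a numerical comparison, and the Appendix contains the proofs.

## 2. The recursive fit and its equivalent kernels

Throughout,

$$h_t=ct^{-\nu},\qquad 0<\nu<1,\qquad a=1/\nu,\qquad q=\max\{j\in\mathbb Z: j<a/2\}.$$

The Gram matrix of (1.1) has entries $\sum_{t\le n}(X_t-x)^{i+j}K_t(X_t-x)$. Each observation changes it by a matrix of rank one, which yields the updating formulas of VV. If $i+j>a$, the series converges absolutely almost surely, so the entry is governed by the first few observations.

Each run of the algorithm uses a single degree. We let $p=p_n$ in order to describe runs in which $p$ and $n$ may both be large. When the Gram matrix is singular the estimator may be defined arbitrarily. The probability of this event tends to zero in Theorems 1–3.

Averaging the weights over time gives

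$$w_i(u)=\int_0^1\{y^\nu K(y^\nu u)\}^i\,dy=a\int_0^1y^{a-1+i}K^i(yu)\,dy,\qquad i=1,2.$$

Under (A.1) below, these functions are continuous and positive, and $w_2\le (\sup K)w_1$. For $|u|\ge1$,

$$w_1(u)=a|u|^{-1-a}\int_0^1y^aK(y\operatorname{sgn}u)\,dy.$$

Hence $u^j\in L^2(w_1)$ exactly when $j\le q$.

For $\tau\ge0$, let $\mathcal H_\tau$ consist of the entire functions of exponential type at most $\tau$ that are real on $\mathbb R$ and belong to $L^2(w_1)$. By Lemma 1, this is a Hilbert space on which Taylor coefficients are continuous, and $\mathcal H_0$ is the space of polynomials of degree at most $q$. For $0\le i,j\le q$, define $k_{\tau,j}\in\mathcal H_\tau$ and $\Sigma(\tau)$ by

$$\int Fk_{\tau,j}w_1=\frac{F^{(j)}(0)}{j!}\quad(F\in\mathcal H_\tau),\qquad \Sigma_{ij}(\tau)=\int k_{\tau,i}k_{\tau,j}w_2.\tag{2.1}$$

For $j\le 2q$ we have $\int u^jw_1=\theta_j\int u^jK$ and $\int u^jw_2=\theta_{j-1}\int u^jK^2$. Therefore $\Sigma(0)$ is the matrix $S^{-1}\tilde SS^{-1}$ of VV, evaluated at degree $q$.

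## 3. Asymptotic analysis

We consider the model $Y_t=m(X_t)+\sigma(X_t)\varepsilon_t$ under the following assumptions.

**(A.1)** $K$ is bounded, continuous on $(-1,1)$ and zero elsewhere. For some $c_K>0$ and $l\ge0$, $K(u)\ge c_K(1-|u|)^l$ on $(-1,1)$.

**(A.2)** $\{X_t\}$ is strictly stationary and strongly mixing, with $\sum_j\alpha(j)^{1/2}<\infty$. The variable $X_1$ and the pairs $(X_1,X_{1+j})$, $j\ge1$, have uniformly bounded densities. The marginal density satisfies $f:=f_X(x)>0$ and $|f_X(x+z)-f|\le C|z|^\eta$ for some $\eta>0$.

**(A.3)** $\varepsilon_t=\sum_j\psi_je_{t-j}$, where $\sum|\psi_j|<\infty$, $\sum\psi_j^2=1$, and the $e_j$ are i.i.d. with mean $0$ and variance $1$, independent of $\{X_t\}$. The function $\sigma$ is bounded on $[x-c,x+c]$, and is continuous and positive at $x$.

**(A.4)** $m$ is bounded on $[x-c,x+c]$, and $m(x+z)=\sum_{j\le q}\beta_jz^j+o(|z|^{(a-1)/2})$ as $z\to0$.

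The uniform, Epanechnikov and quartic kernels satisfy (A.1). The mixing rate in (A.2) is implied by that of VV. Assumption (A.3) covers the errors in their simulation models but, unlike their theory, excludes autoregression. Assumption (A.4) holds with $\beta_j=m^{(j)}(x)/j!$ if $m$ is locally bounded and $\lceil(a-1)/2\rceil$ times differentiable at $x$. For $\nu=1/5$ two derivatives suffice, whatever the degree.

The degree enters through the single parameter

$$\tau_n=\Big(\frac{A}{cf}\Big)^{\nu/(1-\nu)}\frac{\{(1-\nu)p\}^{1/(1-\nu)}}{n^\nu},\qquad A=\frac a\pi\int_0^{\pi/2}\cos^{a-1}y\,dy.\tag{3.1}$$

**Theorem 1.** *Assume (A.1)–(A.4), $p\ge q$ and $\tau_n\to\tau\in[0,\infty)$. Then*

$$\sqrt{nh_n}\,\Big(h_n^j(\hat\beta_j^{(n,p)}-\beta_j)\Big)_{0\le j\le q}\xrightarrow{\mathcal L}N\Big(0,\frac{\sigma^2(x)}f\Sigma(\tau)\Big).$$

The case $\tau=0$ contains every fixed degree $p\ge q$. When $\tau_n\to\infty$, the bandwidth is replaced by $b_n=h_n/\tau_n$, which depends on $n$ only through $p$.

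**Theorem 2.** *Assume (A.1)–(A.4), $\tau_n\to\infty$ and $p=o(nh_n)$. Then*

$$\sqrt{nb_n}\,\Big(b_n^j(\hat\beta_j^{(n,p)}-\beta_j)\Big)_{0\le j\le q}\xrightarrow{\mathcal L}N\Big(0,\frac{\sigma^2(x)}f\Sigma^\infty\Big),$$

*where*

$$\Sigma^\infty_{ij}=\frac{(1+\nu)^2}{1+2\nu}\,\frac{\cos\{(i-j)\pi/2\}}{\pi\, i!\,j!\,(i+j+1)}.$$

The next result shows that the threshold is exact.

**Theorem 3.** *Assume (A.1)–(A.4) and $q\le p=o(nh_n)$. Then $\sqrt{nh_n}(\hat m_{n,p}-\hat m_{n,q})\to0$ in probability if and only if $p=o(n^{\nu(1-\nu)})$.*

Finally, the restriction $p=o(nh_n)$ is needed for the variance to vanish.

**Proposition 1.** *Assume (A.1)–(A.3), with independent errors and constant $\sigma$. Let $V_n$ be the conditional variance of $\hat m_{n,p}$ given the design, with $V_n=\infty$ if the Gram matrix is singular. If $\liminf p/(nh_n)>0$, then $1/V_n=O_P(1)$.*

## 4. A numerical comparison

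Take $\nu=1/5$ and the uniform kernel. Then $q=2$ and $A=15/16$. The moments of orders $0,2,4$ are $1,\ 5/9,\ 1$ for $w_1$, and $5/12,\ 5/24,\ 1/4$ for $w_2$. Hence

$$k_{0,0}(u)=\frac{81-45u^2}{56},\qquad \Sigma_{00}(0)=\frac{6885}{12544}.$$

For the nonrecursive fit of fixed degree $p$, the corresponding constant is $\sum_{j\le p}(j+\frac12)P_j(0)^2$, where $P_j$ is the Legendre polynomial. It grows like $p/\pi$.

Table 1. Asymptotic variance of the estimate of $m(x)$, in units of $\sigma^2(x)/(nh_nf)$.

| Degree | 0, 1 | 2, 3 | 4, 5 | 6, 7 |
|---|---|---|---|---|
| Nonrecursive | 0.500 | 1.125 | 1.758 | 2.393 |
| Recursive | 0.417 | 0.549 | 0.549 | 0.549 |

The entry $0.417$ comes from VV. The value $0.549$ persists for all $2\le p=o(n^{4/25})$. For $n^{4/25}\ll p\ll n^{4/5}$, Theorem 2 gives an asymptotic variance of about $0.244\,\sigma^2(x)\{p/(cf)\}^{5/4}/n$, for every kernel satisfying (A.1).

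## 5. Appendix: proofs

Replacing $X_t$ by $(X_t-x)/c$ leaves $\tau_n$, $nh_nf$ and $h_n^j\beta_j$ unchanged, so we take $x=0$ and $c=1$. The letter $C$ denotes positive constants that may change from line to line. Inequalities are asserted for large $n$. We write $\mathcal P_d$ for the real polynomials of degree at most $d$, and $\Lambda_jF=F^{(j)}(0)/j!$.

**Lemma 1.** *Let $v(u)\asymp(1+|u|)^{-d}$ with $d\ge0$, and let $N\ge d/2$ be an integer. Every entire $F\in L^2(v)$ of type at most $\tau$ satisfies*

$$|F(z)|\le C\|F\|_{L^2(v)}(1+|z|)^Ne^{\tau|\operatorname{Im}z|}.$$

*Consequently these functions form a closed subspace on which each $\Lambda_j$ is continuous, and they are polynomials if $\tau=0$.*

*Proof.* The function $F(z)(\sin z/z)^N$ has type at most $\tau+N$ and $L^2(\mathbb R)$ norm at most $C\|F\|_{L^2(v)}$. By the Paley–Wiener theorem its modulus is at most $C\|F\|_{L^2(v)}e^{(\tau+N)|\operatorname{Im}z|}$. Outside the unit discs centred at $\pi\mathbb Z$ we have $|\sin z|\ge e^{|\operatorname{Im}z|}/C$. Inside them, use the maximum principle. □

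Suppose from now on that $q\le p=o(nh_n)$ and $\tau_n\to\tau\in[0,\infty]$. Put $s_n=\tau_n$ if $\tau>0$ and $s_n=1$ if $\tau=0$, and let $s=\lim s_n$. Define

$$b=h_n/s_n,\qquad u_t=X_t/b,\qquad \kappa_t=h_nK_t(X_t),\qquad v_i(u)=w_i(u/s),$$

where $v_i\equiv w_i(0)$ if $s=\infty$. Then $b\to0$, $nb\to\infty$ and $\kappa_t\le C$ for $t\le n$. Let $\|\cdot\|$ be the norm of $L^2(v_1)$, and let $\|\cdot\|_n$ be that of $L^2(\mu_n)$, where

$$\mu_n=\frac1{nbf}\sum_{t\le n}\kappa_t\delta_{u_t}.$$

We shall use one consequence of mixing. If $|g_t|\le1$ and $g_t$ vanishes outside a set of Lebesgue measure $l_t$, then

$$\operatorname{Var}\sum_tg_t(X_t)\le C\sum_tl_t.\tag{5.1}$$

Indeed, by (A.2) the covariance of the terms $t\ne t'$ is at most $C\min\{l_tl_{t'},\alpha(|t-t'|)\}\le C(l_t+l_{t'})\alpha(|t-t'|)^{1/2}$ in modulus.

**Lemma 2.** *For $\phi\ge0$, $E\int\phi\,d\mu_n\le C\int\phi v_1$. For continuous $\phi\in L^1(v_1)$ and $i=1,2$,*

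$$\frac1{nbf}\sum_{t\le n}\kappa_t^i\phi(u_t)\xrightarrow{P}\int\phi v_i.$$

*Proof.* The expectation of the left side is

$$\int\phi(u)\frac{f_X(bu)}f\cdot\frac1n\sum_{t\le n}\big\{(t/n)^\nu K\big((t/n)^\nu u/s_n\big)\big\}^i\,du.$$

The average over $t$ tends to $v_i(u)$, and it is at most $C\min\{1,(s_n/|u|)^{1+a}\}\le Cv_1(u)$. This gives the first claim and the convergence of the means. For compactly supported continuous $\phi$, the variance is $O(1/(nb))$ by (5.1). The first claim extends the convergence to general $\phi$ by truncation. □

In Lemmas 3–5 we assume $\tau>0$. Put $\Omega=1/b$ and $R=(1-\nu)p$. By (3.1),

$$f\Omega^{a-1}=AR^a,\qquad p\ll\Omega\ll n\le p^C.\tag{5.2}$$

A *node* is a point $u_t$ with $t\le n$ and $|X_t|<h_t$. The nodes lie in $(-\Omega,\Omega)$ and are almost surely distinct. Let $\mathcal H$ be the space of entire functions of type at most $1$ that are real on $\mathbb R$ and belong to $L^2(v_1)$.

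Consider the mixture of arcsine densities

$$\lambda(u)=\int_{\max(R,|u|)}^\infty\frac{a(R/r)^a}{\pi\sqrt{r^2-u^2}}\,dr.$$

Its total mass is $aR/(a-1)=p$. It equals $A(R/|u|)^a$ for $|u|\ge R$ and is strictly smaller than this for $|u|<R$. It is a fixed bounded function of $u/R$, so we may fix a constant $B>\sup\lambda\ge A$. We also write $\lambda(I)$ for the mass of a set $I$.

The arcsine law on $[-r,r]$ has logarithmic potential $\log(r/2)+|\operatorname{Im}\arcsin(z/r)|$. Hence, for some number $\ell$ not depending on $z$,

$$g(z):=\int\log|z-u|\,\lambda(u)\,du-\ell=\int_R^\infty|\operatorname{Im}\arcsin(z/r)|\,a(R/r)^a\,dr.$$

The function $g$ is continuous, nonnegative, harmonic off $\mathbb R$ and zero on $[-R,R]$. Since $\int_R^\infty aR^ar^{-a-1}dr=1$,

$$g(z)=|\operatorname{Im}z|\,\{1+O(|z|^2/R^2)\},\qquad|z|\le R/2.\tag{5.3}$$

**Lemma 3.** *There is $\gamma\in(3/4,1)$ such that, with probability tending to one, the following holds. Some set $Z$ of $p+1$ nodes contains every node outside $[-R,R]$, and $Q(z)=e^{-\ell}\prod_{\zeta\in Z}(z-\zeta)$ satisfies*

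$$\operatorname{dist}(z,Z)\,e^{g(z)-p^\gamma}\le|Q(z)|\le\operatorname{dist}(z,Z)\,e^{g(z)+p^\gamma},\qquad|z|\le2\Omega.\tag{5.4}$$

*Proof.* We may assume $\eta<a-1$. Put $\epsilon=\eta/\{5(a-1)\}<1/5$ and $n_0=\lceil B\Omega/f\rceil\le n$. Call a node *early* if $t\le n_0$. A node outside $[-R,R]$ has $t<(\Omega/R)^a=A\Omega/f$, so it is early.

*Step 1. Counting.* Uniformly over intervals $I$, the expected number of early nodes in $I$ is

$$\int_{I/\Omega}f_X(z)\,\#\{t\le n_0:t<|z|^{-a}\}\,dz=\int_I\min\{B,A(R/|u|)^a\}\,du+O(p^{1-5\epsilon}).\tag{5.5}$$

Here rounding and the region $|z|>1$ contribute $O(1)$. Replacing $f_X$ by $f$ costs at most $C\int_{-1}^1|z|^\eta\min(\Omega,|z|^{-a})\,dz=O(p^{1-5\epsilon})$.

Partition $\mathbb R$ into $O(p^\epsilon)$ intervals of $\lambda$-mass at most $p^{1-\epsilon}$, each inside or outside $[-R,R]$. By (5.1), the variances of their early counts sum to at most $C\sum_{t\le n_0}h_t=O(p)$. So, with probability $1-O(p^{4\epsilon-1})$, every count is within $2p^{1-2\epsilon}$ of the integral on the right of (5.5). The expected number of pairs of early nodes within distance $p^{-2}$ is $O(1/p)$, so we may also assume that there are none.

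*Step 2. Selection.* Keep all nodes in the outer intervals. In each inner interval $I$, keep $\lfloor\lambda(I)\rfloor$ early nodes, or all of them if there are fewer. Each interval then retains $\lambda(I)+O(p^{1-2\epsilon})$ nodes, and the total is $p+O(p^{1-\epsilon})$.

In $[-R,R]$, both the retained and the discarded early nodes number at least $p/C$. We can therefore add or delete $O(p^{1-\epsilon})$ of them to obtain a set $Z$ of exactly $p+1$ nodes. For every interval $I$,

$$|\#(Z\cap I)-\lambda(I)|\le Cp^{1-\epsilon}.$$

*Step 3. The potential.* Fix $|z|\le2\Omega$ and let $\chi(u)=\log\max(|z-u|,p^{-3})$. On $[-3\Omega,3\Omega]$, the supremum norm and total variation of $\chi$ are $O(\log p)$. Integration by parts gives

$$\sum_{\zeta\in Z}\chi(\zeta)=\int_{-3\Omega}^{3\Omega}\chi\lambda+O(p^{1-\epsilon}\log p).$$

The integral equals $g(z)+\ell+O(\log p)$, because $\lambda\le B$ and $\lambda(u)=f\Omega^{a-1}|u|^{-a}$ for $|u|>3\Omega$. By separation, $\chi(\zeta)=\log|z-\zeta|$ for every $\zeta\in Z$ except possibly the one nearest to $z$. Removing that term gives (5.4) with $\gamma=1-\epsilon/2$. □

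Fix $\gamma'\in(\gamma,1)$. The next lemma removes the error factor $e^{p^\gamma}$ near the origin.

**Lemma 4.** *For every $\epsilon_0>0$ there is $M<\infty$ such that, for large $n$ and with probability at least $1-\epsilon_0$, every $F\in\mathcal P_p$ satisfies*

$$|F(z)|\le M\|F\|_n\exp\{g(z)+C|z|^{\gamma'}\},\qquad|z|\le R.$$

*Proof. Step 1. A crude bound.* With probability $1-O(1/n)$, every node has $|X_t|/h_t\le1-n^{-2}$. By (A.1) and (5.2), every node then has $\mu_n$-mass at least $p^{-C}$. Work on this event and that of Lemma 3, where $\|\cdot\|_n$ is a norm on $\mathcal P_p$.

Let $\|F\|_n=1$. Then $|F|\le p^C$ on $Z$. By (5.4), for $\zeta\in Z$ we have $|Q'(\zeta)|\ge e^{-p^\gamma}$ and $|Q(z)/(z-\zeta)|\le e^{g(z)+p^\gamma}$. Lagrange interpolation on $Z$ gives

$$\log|F(z)|\le g(z)+3p^\gamma,\qquad|z|\le R.\tag{5.6}$$

*Step 2. The maximum principle.* Let $H$ be the Poisson integral of $|u|^{\gamma'}$ in each half-plane:

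$$H(z)=|z|^{\gamma'}\,\frac{\cos\{\gamma'(|\arg z|-\pi/2)\}}{\cos(\gamma'\pi/2)}.$$

This formula and the subadditivity of $|u|^{\gamma'}$ give

$$|z|^{\gamma'}\le H(z)\le|u|^{\gamma'}+C|z-u|^{\gamma'}\qquad(u\in\mathbb R).\tag{5.7}$$

Let $D=\max_{|u|\le R}|F(u)|e^{-|u|^{\gamma'}}$, attained at $u_*$. The function $\log|F|-g-H$ is subharmonic in the upper and lower halves of the disc $|z|<R$. It is at most $\log D$ on the diameter and, by (5.6), at most $0$ on the circle. Hence

$$\log|F|\le\log^+D+g+H\quad\text{on }|z|\le R.\tag{5.8}$$

It remains to bound $D$. We may assume $D>1$. Then (5.6) gives $|u_*|\le U:=(3p^\gamma)^{1/\gamma'}=o(p)$.

*Step 3. A further design event.* Fix a large integer $i_0$. Call *windows* those of the intervals $[-i_0^4,i_0^4]$ and $\pm[i^4,(i+1)^4]$, $i\ge i_0$, that meet $[-U,U]$. For a window $J$ of length $L$, put

$$d=\max_J|u|,\qquad n_J=\lfloor\min\{n,(\Omega/(2d))^a\}\rfloor,\qquad\rho=n_J/\Omega,$$

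$$T_J=\{t:n_J/2<t\le n_J,\ u_t\in J\}.$$

We have $d\le L^2$. Uniformly over windows, $d=o(p)$, and so $\rho\to\infty$ by (5.2).

The size of $T_J$ has mean $(1+o(1))f\rho L/2$ and, by (5.1), variance at most $C\rho L$. Let $\Pi_J$ count the ordered pairs of distinct $t,t'\in T_J$ with $|u_t-u_{t'}|\le2L^{-2}$. By (A.2), $E\Pi_J\le C\rho^2/L$. The constants here do not depend on $i_0$, and $\sum_J1/L\le Ci_0^{-2}$. Thus, with probability at least $1-Ci_0^{-2}$, every window satisfies

$$f\rho L/4\le\#T_J\le f\rho L,\qquad\Pi_J\le\rho^2.\tag{5.9}$$

*Step 4. The bound on $D$.* Let $J$ be a window containing $u_*$. By (5.3), (5.7) and (5.8),

$$|F(z)|\le|F(u_*)|e^{C_0L},\qquad|z-u_*|\le4L,$$

where $C_0$ does not depend on $i_0$. By Jensen's formula, $F$ has $N\le2C_0L$ zeros in the disc $|z-u_*|<2L$. Let $\mathcal B$ be their Blaschke product for this disc.

The function $\log|F(u_*)|+C_0L-\log|F/\mathcal B|$ is harmonic and nonnegative in the disc, and is at most $C_0L$ at the centre. By Harnack's inequality it is at most $3C_0L$ on $J$. On $J$, the Blaschke factor of a zero $z_0$ has modulus at least $|u-z_0|/(3L)$. Therefore

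$$|F(u)|\ge|F(u_*)|e^{-2C_0L}(3L^3)^{-N}\tag{5.10}$$

for all $u\in J$ outside $N$ intervals of length $2L^{-2}$.

By Cauchy–Schwarz and (5.9), the number of $t\in T_J$ with $u_t$ in these intervals is at most

$$\{N(\#T_J+\Pi_J)\}^{1/2}\le\rho L\{2C_0(f/\rho+1/L)\}^{1/2}\le f\rho L/8,$$

provided $i_0$ is large. So (5.10) holds at $u_t$ for at least $f\rho L/8$ indices $t\in T_J$.

Every $t\in T_J$ has $|X_t|\le h_t/2$, and hence $\kappa_t\ge(n_J/n)^\nu/C$. Moreover $n_J/n\ge\frac12\min\{1,(\tau_n/(2d))^a\}$. The points at which (5.10) holds therefore have $\mu_n$-mass at least $L(n_J/n)^{1+\nu}/C\ge L^{-C}$. Since $\|F\|_n=1$, we obtain

$$\log D\le CL\log L-|u_*|^{\gamma'}.$$

Now $L\le2i_0^4+15|u_*|^{3/4}$ and $\gamma'>3/4$, so the right side is bounded above in terms of $i_0$. Choose $i_0$ so that (5.9) also fails with probability less than $\epsilon_0/2$. Then (5.8) proves the lemma. □

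In the other direction, elements of $\mathcal H$ can be approximated by polynomials. We use a Gaussian multiplier and a contour integral, as in sampling theory (Schmeisser and Stenger (2007)).

**Lemma 5.** *Let $F\in\mathcal H$, $0<\vartheta<1$ and $F_\vartheta(z)=F(\vartheta z)$. There are random $P_n\in\mathcal P_p$ such that $\|P_n-F_\vartheta\|_n\to0$ and $\Lambda_jP_n\to\Lambda_jF_\vartheta$ for each $j$, in probability.*

*Proof.* Work on the event of Lemma 3. By (5.3), we can fix $\delta>0$ so small that $2\delta p\le R/2$ and $g(z)\ge(\vartheta+4\delta)|\operatorname{Im}z|$ for $|z|\le2\delta p$. Choose $r\in[\delta p,2\delta p]$ at distance at least $1/n$ from the modulus of every node. This is possible because the excluded set has measure at most $2$. Put

$$G(z)=F_\vartheta(z)e^{-z^2/p},\qquad P_n(z)=\sum_{\zeta\in Z,\ |\zeta|<r}\frac{G(\zeta)Q(z)}{Q'(\zeta)(z-\zeta)}.$$

By the residue theorem, for $|z|\ne r$,

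$$G(z)1_{\{|z|<r\}}-P_n(z)=\frac{Q(z)}{2\pi\mathrm i}\oint_{|y|=r}\frac{G(y)\,dy}{Q(y)(y-z)}.$$

On the contour, $\operatorname{Re}(-y^2/p)\le4\delta|\operatorname{Im}y|-\delta^2p$. Lemma 1 and (5.4) then give $|G(y)/Q(y)|\le p^Ce^{p^\gamma-\delta^2p}$.

On $[-R,R]$ and on the unit disc, $|Q|\le p^Ce^{p^\gamma}$. At every node outside $[-R,R]$, $Q$ vanishes. Hence, at all nodes and on the unit disc,

$$|P_n(z)-G(z)1_{\{|z|<r\}}|\le e^{-\delta^2p/2}.\tag{5.11}$$

This gives the convergence of the Taylor coefficients. The total mass of $\mu_n$ is at most $p^C$, so the error in (5.11) is negligible in $\|\cdot\|_n$. Finally, for real $u$,

$$|G(u)1_{\{|u|<r\}}-F_\vartheta(u)|\le|F_\vartheta(u)|\min(1,u^2/p).$$

The expected squared $\|\cdot\|_n$-norm of the right side tends to zero, by Lemma 2 and dominated convergence. □

We return to general $\tau\in[0,\infty]$, and put $\mathcal H=\mathcal H_0$ if $\tau=0$. Fix $j\le q$. Let $\varphi_j$ represent $\Lambda_j$ on $(\mathcal H,\|\cdot\|)$, and let $\varphi_{n,j}^{[d]}$ represent it on $(\mathcal P_d,\|\cdot\|_n)$. For $\tau=0$ we have $\varphi_j=k_{0,j}$. For $0<\tau<\infty$, a change of variable gives

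$$k_{\tau,j}(u)=\tau^{j+1}\varphi_j(\tau u).\tag{5.12}$$

If $\tau<\infty$, let $\varphi_j^{[q]}$ represent $\Lambda_j$ on $(\mathcal P_q,\|\cdot\|)$. The Gram matrix of $1,u,\dots,u^q$ converges by Lemma 2, so

$$\|\varphi_{n,j}^{[q]}-\varphi_j^{[q]}\|_n\xrightarrow P0.\tag{5.13}$$

**Lemma 6.** *With probability tending to one $\varphi_{n,j}^{[p]}$ is well defined, and $\|\varphi_{n,j}^{[p]}-\varphi_j\|_n\to0$ in probability.*

*Proof.* Abbreviate the two functions to $\varphi_n$ and $\varphi$.

*Step 1. An upper bound when $\tau>0$.* Existence follows from Lemma 3. We claim that

$$\|\varphi_n\|_n\le\|\varphi\|+o_P(1).\tag{5.14}$$

Otherwise, for some $\epsilon_0>0$ and along a subsequence, $\|\varphi_n\|_n>\|\varphi\|+\epsilon_0$ with probability greater than $3\epsilon_0$. By Lemma 2, $\mu_n\to v_1\,du$ vaguely in probability. For each large $n$ in the subsequence we can therefore select one realization of the design on which this inequality and the conclusion of Lemma 4 hold, in such a way that the selected measures converge vaguely to $v_1\,du$.

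For these designs put $F_n=\varphi_n/\|\varphi_n\|_n$. By Lemma 4, (5.3) and Montel's theorem, a subsequence converges locally uniformly to an entire function $F$ with

$$|F(z)|\le M\exp\{|\operatorname{Im}z|+C|z|^{\gamma'}\}.$$

Thus $F$ has type at most $1$, and vague convergence gives $\|F\|\le1$. But $\Lambda_jF=\lim\|\varphi_n\|_n\ge\|\varphi\|+\epsilon_0$, which contradicts Cauchy–Schwarz. This proves (5.14).

*Step 2. Convergence when $\tau>0$.* Apply Lemma 5 to $\varphi$, writing $\varphi_\vartheta(z)=\varphi(\vartheta z)$. By (5.14) and Lemma 2,

$$\|\varphi_n-P_n\|_n^2=\|\varphi_n\|_n^2-2\Lambda_jP_n+\|P_n\|_n^2\le\|\varphi-\varphi_\vartheta\|^2+o_P(1).$$

Hence $\|\varphi_n-\varphi\|_n\le2\|\varphi-\varphi_\vartheta\|+o_P(1)$. Dilations by $\vartheta\in[1/2,1]$ are uniformly bounded on $L^2(v_1)$, and continuous functions of compact support are dense. So $\|\varphi-\varphi_\vartheta\|\to0$ as $\vartheta\uparrow1$.

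*Step 3. The case $\tau=0$.* Fix $\tau'\in(0,1)$ and choose degrees $p'$ whose parameters (3.1) satisfy $\tau_n'\to\tau'$. Eventually $p\le p'$, which gives existence.

Apply Step 2 to $p'$. Changing the scale from $h_n/\tau'_n$ to $h_n$ multiplies the squared norm of the representer by $(\tau_n')^{2j+1}$. By (5.12), on the scale $h_n$ we get $\|\varphi_{n,j}^{[p']}\|_n\to\|k_{\tau',j}\|$ in probability. Representers on nested spaces are orthogonal projections of one another, so

$$\|\varphi_{n,j}^{[p]}-\varphi_{n,j}^{[q]}\|_n^2\le\|\varphi_{n,j}^{[p']}\|_n^2-\|\varphi_{n,j}^{[q]}\|_n^2\xrightarrow P\|k_{\tau',j}\|^2-\|k_{0,j}\|^2.$$

The function $k_{\tau',j}$ is the projection of $k_{1,j}$ on $\mathcal H_{\tau'}$, and these closed subspaces decrease to $\mathcal H_0$. The right side therefore tends to zero as $\tau'\downarrow0$. Now use (5.13). □

**Proof of Theorems 1 and 2.**

*Step 1. Linearization.* Put $\Delta(z)=m(z)-\sum_{j\le q}\beta_jz^j$. The normal equations and the reproducing property give

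$$\sqrt{nbf}\,b^j(\hat\beta_j^{(n,p)}-\beta_j)=\frac1{\sqrt{nbf}}\sum_{t\le n}\kappa_t\varphi_{n,j}^{[p]}(u_t)\{\Delta(X_t)+\sigma(X_t)\varepsilon_t\}.$$

By Cauchy–Schwarz, the square of the contribution of $\Delta$ is at most $\|\varphi_{n,j}^{[p]}\|_n^2\sum_t\kappa_t\Delta(X_t)^2$. The first factor is $O_P(1)$. By (A.4), the second has expectation

$$h_n\sum_{t\le n}o(h_t^{a-1})=n^{-\nu}\sum_{t\le n}o(t^{\nu-1})=o(1).$$

For coefficients $c_t$ depending only on the design, the conditional variance of $\sum c_t\varepsilon_t$ is at most $(\sum|\psi_i|)^2\sum c_t^2$. Since $\kappa_t^2\le C\kappa_t$, Lemma 6 yields

$$\sqrt{nbf}\,b^j(\hat\beta_j^{(n,p)}-\beta_j)=\xi_n(\varphi_j)+o_P(1),\tag{5.15}$$

where

$$\xi_n(\phi)=\frac1{\sqrt{nbf}}\sum_{t\le n}\kappa_t\phi(u_t)\sigma(X_t)\varepsilon_t.$$

*Step 2. Normality.* We show that, for continuous $\phi\in L^2(v_1)$,

$$\xi_n(\phi)\xrightarrow{\mathcal L}N\Big(0,\sigma^2(0)\int\phi^2v_2\Big).\tag{5.16}$$

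By Lemma 2, $E\xi_n(\phi)^2\le C\|\phi\|^2$, so we may assume that $\phi$ has compact support. Write $\xi_n(\phi)=\sum c_t\varepsilon_t$. Then $\max|c_t|\le C(nb)^{-1/2}$, and Lemma 2 gives $\sum c_t^2\to\sigma^2(0)\int\phi^2v_2$ in probability.

By (A.2), $E\sum_t|c_tc_{t+i}|\le Cb$ uniformly in $i\ne0$. The autocovariances of $\varepsilon_t$ are absolutely summable, so the conditional variance has the same limit as $\sum c_t^2$. The coefficient of $e_i$ in $\xi_n(\phi)$ is $\sum_tc_t\psi_{t-i}$, which tends to zero uniformly in $i$. Lindeberg's theorem, applied conditionally on the design, proves (5.16).

*Step 3. The covariance.* By the Cramér–Wold device, the vector (5.15) is asymptotically normal with covariances $\sigma^2(0)\int\varphi_i\varphi_jv_2$. For $\tau=0$ this is Theorem 1. For $0<\tau<\infty$, multiply the $j$-th coordinate by $\tau_n^{j+1/2}$ and use (5.12).

For $\tau=\infty$, $\mathcal H$ is the Paley–Wiener space, and

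$$\varphi_j(u)=\frac1{2\pi j!\,w_1(0)}\int_{-1}^1(\mathrm iy)^je^{-\mathrm iuy}\,dy.$$

Parseval's identity and $w_2(0)/w_1(0)^2=(1+\nu)^2/(1+2\nu)$ give Theorem 2. □

**Proof of Theorem 3.** The condition $p=o(n^{\nu(1-\nu)})$ means that $\tau_n\to0$. In that case the estimators of degrees $p$ and $q$ have the same expansion (5.15).

Otherwise, pass to a subsequence along which $\tau_n\to\tau\in(0,\infty]$. If $\tau=\infty$, Theorem 2 shows that $\sqrt{nh_n}|\hat m_{n,p}-\beta_0|\to\infty$ in probability, while $\sqrt{nh_n}(\hat m_{n,q}-\beta_0)$ is tight by Theorem 1.

Suppose $\tau<\infty$. By (5.13), the expansion (5.15) holds on the same scale for degree $q$, with $\varphi_0^{[q]}$ in place of $\varphi_0$. Thus

$$\sqrt{nbf}\,(\hat m_{n,p}-\hat m_{n,q})=\xi_n(\varphi_0-\varphi_0^{[q]})+o_P(1).$$

By (5.16) the limit is nondegenerate unless $\varphi_0$ is the nonzero polynomial $\varphi_0^{[q]}$.

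Suppose that it is. Choose an integer $N>a$ such that $u^N\varphi_0(u)$ has even degree. For $0<\delta\le1/(2N)$, the function $F(u)=u^N\{\sin(\delta u)/(\delta u)\}^{2N}$ belongs to $\mathcal H$, so $\int F\varphi_0v_1=F(0)=0$. However, $u^N\varphi_0v_1$ has constant sign outside a compact set and is not integrable. By Fatou's lemma, $|\int F\varphi_0v_1|\to\infty$ as $\delta\downarrow0$, a contradiction. □

**Proof of Proposition 1.** On the event that the Gram matrix is nonsingular, write $\hat m_{n,p}=\sum W_tY_t$, so that $V_n=\sigma^2\sum W_t^2$. The weights vanish unless $|X_t|<h_t$, and they reproduce the value at $0$ of every polynomial in $\mathcal P_p$.

Take any $p'=o(nh_n)$ with $\tau_n'\to\infty$, and work on its scale $b'$. Apply Lemma 5 for degree $p'$, with $F(u)=\sin u/u$ and $\vartheta=1/2$. Then $P_n(0)\to1$ in probability. By (5.11) and the boundedness of $f_X$, the sum of $P_n^2$ over the nodes is $O_P(nb')$.

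Since $p'\le p$ eventually, $P_n(0)=\sum W_tP_n(u_t)$. Cauchy–Schwarz gives $1/V_n=O_P(nb')$. The sequence $nb'\asymp(nh_n/p')^{1/(1-\nu)}$ can be made to diverge arbitrarily slowly, so $1/V_n=O_P(1)$. □

## References

Baik, J., Kriecherbauer, T., McLaughlin, K. T.-R. and Miller, P. D. (2007). *Discrete Orthogonal Polynomials: Asymptotics and Applications*, Princeton University Press, Princeton.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results, *J. Econometrics*, **186**, 345–366.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations, *Found. Comput. Math.*, **13**, 819–834.

Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable, *J. Anal. Math.*, **72**, 223–259.

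Eichinger, B., Lukić, M. and Woracek, H. (2024). Necessary and sufficient conditions for universality limits, arXiv:2409.18045.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*, Chapman and Hall, London.

Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression, *Proceedings of the 29th International Conference on Machine Learning*, arXiv:1206.6408.

Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data, *Statist. Sinica*, **29**, 185–201.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients, *J. Approx. Theory*, **99**, 167–197.

Lubinsky, D. S. (2009). Universality limits for random matrices and de Branges spaces of entire functions, *J. Funct. Anal.*, **256**, 3688–3729.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, *Sb. Math.*, **187**, 1213–1228.

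Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression, *Ann. Statist.*, **22**, 1346–1370.

Schmeisser, G. and Stenger, F. (2007). Sinc approximation with a Gaussian multiplier, *Sampl. Theory Signal Image Process.*, **6**, 199–221.

Vilar-Fernández, J. A. and Vilar-Fernández, J. M. (1998). Recursive estimation of regression functions by local polynomial fitting, *Ann. Inst. Statist. Math.*, **50**, 729–754.

Yang, Y. and Yao, F. (2021). Online estimation for functional data, arXiv:2111.02750.
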